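# The exact order $n/\log n$ for large-update interior-point methods for CQP with logarithmic or finite trigonometric kernels and bounded-growth steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the large-update primal-dual algorithm for convex quadratic programming with the trigonometric kernel function of Touil, Chikouche and Benterki. The kernel parameter $p$ and the update factor are fixed, the threshold lies in $[1,\sqrt n]$, the starting point is central, and $\exp(-n/6)\le\varepsilon\le1$. We allow every step size that multiplies no variable by more than a fixed constant. For $-1<p<0$, the range of those authors' best numerical results, the best such rule needs $\Theta\big(\frac{n}{\log n}\log\frac n\varepsilon\big)$ iterations in the worst case. The same holds for the logarithmic kernel. Hence these steps can lower the classical bound $\mathcal O(n\log\frac n\varepsilon)$ by a factor $\log n$, and by no more. For $p>0$, our example forces $\Omega\big((n/\log n)^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$ iterations.

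**Subject Classification (2010):** *90C20, 90C51, 90C60.*

**Keywords:** *Interior-point methods, Convex quadratic programming, Kernel functions, Lower bounds, Step size.*

## 1. Introduction

Consider a convex quadratic programming (CQP) problem and its dual,

$$(PQ)\ \begin{cases}\min\ c^Tx+\frac12x^TQx\\ Ax=b,\quad x\ge0,\end{cases}\qquad (DQ)\ \begin{cases}\max\ b^Ty-\frac12x^TQx\\ A^Ty+z-Qx=c,\quad z\ge0,\end{cases}$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric positive semidefinite. We assume:

$(H_1)$: $\operatorname{rank}A=m<n$.

$(H_2)$: some feasible triple $(x,y,z)$ has $x>0$ and $z>0$.

Operations on vectors are componentwise, and $e$ is the all-one vector. The $\mu$-center is the positive feasible point with $xz=\mu e$. A large-update interior-point method (IPM) multiplies $\mu$ by a constant $1-\theta$ and then approaches the new center by damped steps. Their direction is given by a kernel function (KF).

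The logarithmic KF gives the classical Newton direction, with the iteration bound $\mathcal O(n\log\frac n\varepsilon)$ [8, 10]. To our knowledge, no better bound has been published for this direction with fixed $\theta$, even in linear programming. Better bounds have been obtained by changing the direction [1, 3, 9]. For CQP, Touil, Chikouche and Benterki [13] give a trigonometric KF with a parameter $p\ge2$ and, for fixed $p$, the bound

$$\mathcal O\Big(n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\Big).\tag{1.1}$$

Their best experiments [13, Tables 3 and 4] use the threshold $\sqrt n$ and $p=\frac12(\log n-2)$ with $n=3,4$. These values, about $-0.45$ and $-0.31$, are negative. The KF is then finite at zero, and their analysis does not apply.

On the side of lower bounds, Todd and Ye [12] showed that long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [7] obtained $\Omega(\sqrt{n/\log^3n})$ for path-following methods. The exponential bound of [2] uses an exponentially large value of $\log\frac1\varepsilon$.

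We fix the KF and $\theta$, take a threshold in $[1,\sqrt n]$, and start at the $1$-center. We prove two results for large $n$.

- One problem forces $\Omega\big((n/\log n)^{\gamma}\log\frac n\varepsilon\big)$ iterations, where $\gamma=\min\{1,\frac{p+2}{2(p+1)}\}$ and $p>-1$. This holds for $\exp(-n/6)\le\varepsilon\le1$ and for all steps that multiply no variable by more than a constant (Theorem 3.1).
- For $-1<p\le0$, where $p=0$ stands for the logarithmic KF, an explicit rule of this kind needs only $\mathcal O\big(\frac n{\log n}\log\frac n\varepsilon\big)$ iterations on every problem (Theorem 4.1).

The logarithm has the same origin in both results. A chain of $\mathcal O(\log n)$ variables with small products $x_iz_i$ can oscillate fast enough to obstruct long steps. Conversely, $k$ such variables can oscillate only about $2^k$ times in a short interval.

The chain uses repeated folding, an idea found in Ben-Tal and Nemirovski [4]. Bézout's theorem was applied to the central path by Dedieu, Malajovich and Shub [6]. Bounding the total number of short steps, instead of the length of each step, follows Sonnevend, Stoer and Zhao [11]; see also Vladu [14].

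## 2. Search directions from kernel functions of order $p$

For $p>-1$, call $\varphi\in C^2(0,\infty)$ a *KF of order $p$* if

- $\varphi(1)=\varphi'(1)=0$, $\varphi''(1)>0$, and $(t-1)\varphi'(t)>0$ for $t\ne1$;
- $-\varphi'(t)=\Theta(t^{-p-1})$ on $(0,\frac12]$.

The logarithmic KF $\frac12(t^2-1)-\log t$ has order $0$. The KF of [13] is

$$\varphi(t)=\frac{2\pi(t^2-1)}{3^{(p+5)/2}}+\frac1p\Big(\cot^p l(t)-3^{-p/2}\Big),\qquad l(t)=\frac{\pi t}{2t+1}.\tag{2.1}$$

Let $\mathcal F$ be the affine set of pairs $(x,z)$ that satisfy the equality constraints of $(PQ)$ and $(DQ)$ for some $y$. Its direction space $\mathcal L$ has dimension $n$, and $\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0$ on $\mathcal L$. Put

$$g=\frac{xz}\mu,\qquad v=\sqrt g,\qquad \Phi=\sum_i\varphi(v_i),\qquad f(t^2)=-t\varphi'(t).$$

The search direction of [13, (2.9)] is the solution of

$$(\Delta x,\Delta z)\in\mathcal L,\qquad z\Delta x+x\Delta z=\mu f(g).\tag{2.2}$$

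> **Algorithm for CQP**
>
> **Data:** $\theta\in(0,1)$, $\tau\in[1,\sqrt n]$, $\varepsilon\in(0,1]$, $\mu=1$, and a positive $(x,z)\in\mathcal F$ with $\Phi\le\tau$.
>
> **While** $n\mu\ge\varepsilon$ (outer iteration):
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Phi>\tau$ (inner iteration): solve (2.2), choose $\alpha>0$ with $(x^+,z^+)=(x,z)+\alpha(\Delta x,\Delta z)>0$, and move to this point.

We count inner iterations. There are $\Theta(\log\frac n\varepsilon)$ outer iterations. Within one of them we may divide $x$ and $z$ by $\sqrt\mu$, so that $g=xz$. This leaves $\mathcal L$ unchanged.

Fix $\Gamma\ge2$. A step has *bounded growth* if

$$x^+\le\Gamma x,\qquad z^+\le\Gamma z.\tag{2.3}$$

Implied constants depend only on $\varphi$, $\theta$ and $\Gamma$, and $n$ is sufficiently large in terms of these. Unmarked norms are Euclidean.

### 2.1 *Basic properties*

**Lemma 2.1:** *For $p>-1$, $p\ne0$, the function (2.1) is a KF of order $p$.*

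**Proof:** With $l=l(t)\in(0,\pi/2)$, we have $t=l/(\pi-2l)$ and $l'=(\pi-2l)^2/\pi$. Thus

$$\frac{\varphi'(t)}t=\frac{4\pi}{3^{(p+5)/2}}-\frac{(\pi-2l)^3\cos^{p-1}l}{\pi l\,\sin^{p+1}l}.$$

This vanishes at $t=1$, as does $\varphi$. The logarithmic derivative of the last fraction with respect to $l$ is

$$-\frac6{\pi-2l}-\frac1l-(p+1)\cot l+(1-p)\tan l.$$

It is negative because $\tan l\le2/(\pi-2l)$ and $1-p<2$. So $\varphi'(t)/t$ has a positive derivative, which gives the first condition. The second follows from $-\varphi'(t)\sim\pi^{-p}t^{-p-1}$ as $t\to0$. ∎

**Lemma 2.2:** *(i) For any positive $x,z$ and any $h$, exactly one $(\Delta x,\Delta z)\in\mathcal L$ satisfies $z\Delta x+x\Delta z=h$. Moreover,*

$$\Big\|\sqrt{xz}\,\frac{\Delta x}x\Big\|^2+\Big\|\sqrt{xz}\,\frac{\Delta z}z\Big\|^2\le\Big\|\frac h{\sqrt{xz}}\Big\|^2.$$

*(ii) An inner iteration satisfies, with $s=\alpha^2\Delta x\Delta z/\mu$,*

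$$g^+=g+\alpha f(g)+s,\qquad \|s\|_1\le\tfrac12\alpha^2\|\varphi'(v)\|^2,\qquad v^+\le v-\tfrac\alpha2\varphi'(v).\tag{2.4}$$

**Proof:** In (i), the two vectors on the left have sum $h/\sqrt{xz}$ and a nonnegative inner product. This gives the inequality, hence uniqueness. Existence follows from $\dim\mathcal L=n$.

For (ii), expand $x^+z^+$ and use (i). The last assertion is the arithmetic-geometric mean inequality for $x^+/x$ and $z^+/z$. ∎

All the steps analyzed in [13, Lemma 3.1], including the default step, satisfy (2.3) with $\Gamma=2$. Indeed, they have $2\delta\alpha\le\rho(\delta)\le\min_iv_i$, where $2\delta=\|\varphi'(v)\|$ and $\rho$ inverts $-\varphi'/2$ on $(0,1]$, so (i) applies. Condition (2.3) also holds, for a suitable $\Gamma$, whenever $\alpha\le1$ and $v$ stays bounded away from zero.

**Lemma 2.3:** *Let $(x,z)$ and $(\bar x,\bar z)$ be positive points of $\mathcal F$, with $v=\sqrt{xz}$ and $\bar v=\sqrt{\bar x\bar z}$. If $E=\|v-\bar v\|\le\frac14\min_iv_i$, then*

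$$\|v(\bar x/x-e)\|\le3E,\qquad\|v(\bar z/z-e)\|\le3E.$$

**Proof:** Put $X=\sqrt{\bar x/x}$ and $Z=\sqrt{\bar z/z}$. The inequality $(x-\bar x)^T(z-\bar z)\ge0$ is equivalent to $\|v(X-Z)\|\le\|v(XZ-e)\|=E$. Hence $X_i^2\le\frac54+\frac14X_i$, so $X_i\le2$. Now use $X^2-e=(XZ-e)+X(X-Z)$. The argument for $Z$ is symmetric. ∎

## 3. A lower bound on the algorithm's complexity

**Example 3.1:** Let $n=4n_0$ and $x=(\xi,\zeta)$, with $\xi,\zeta\in\mathbb R^{2n_0}$. Write

$$u=\xi-\zeta,\qquad w=\xi+\zeta,\qquad w_0=8\sqrt n+\frac1{\sqrt{n_0}}\sum_{j>n_0}w_j .$$

The constraints are $x\ge0$ and

$$u_k=w_{k-1}-20\sqrt n\,(2/3)^k\quad(1\le k\le n_0),\qquad u_j=0\quad(j>n_0).\tag{3.1}$$

The equations have full row rank and the form $u=Bw+b$, where the nonzero rows of $B$ are orthonormal. The objective is

$$\tfrac14\big(\|w\|^2-\|Bw+b\|^2\big),$$

which is convex because $\|B\|=1$.

**Lemma 3.1:** *Example 3.1 satisfies $(H_2)$. If the algorithm starts at the $1$-center, every iterate has $z=(\zeta,\xi)$. The $n/2$ coordinates of $v$ belonging to the indices $j>n_0$ share a value $\lambda$, and*

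$$\lambda^+=\lambda-\tfrac\alpha2\varphi'(\lambda).\tag{3.2}$$

**Proof:** On the affine set (3.1) the objective equals $\xi^T\zeta$. Its gradient there differs from $(\zeta,\xi)$ by a vector in the range of $A^T$, so $((\xi,\zeta),(\zeta,\xi))\in\mathcal F$. We obtain the $1$-center by taking $\xi_j=\zeta_j=1$ for $j>n_0$, and then $w_k=\sqrt{u_k^2+4}$ for $k=1,\dots,n_0$ in turn.

The direction space of (3.1) has dimension $2n_0$, and $\Delta\xi^T\Delta\zeta\ge0$ on it. As in Lemma 2.2(i), it contains a solution of $\zeta\Delta\xi+\xi\Delta\zeta=\mu f(\xi\zeta/\mu)$. Then $((\Delta\xi,\Delta\zeta),(\Delta\zeta,\Delta\xi))$ is the solution of (2.2). For $j>n_0$ we have $\xi_j=\zeta_j$ and $\Delta\xi_j=\Delta\zeta_j$, which gives (3.2). ∎

Let $\varepsilon\ge\exp(-n/6)$. Fix an outer iteration, so that $(1-\theta)\varepsilon/n\le\mu\le1-\theta$, and divide all variables by $\sqrt\mu$. With $\beta_k=20\sqrt{n/\mu}\,(2/3)^k$ and $\sigma=\sqrt n\,\lambda$, we have

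$$w_0=\tfrac25\beta_0+\sigma,\qquad u_k=w_{k-1}-\beta_k,\qquad w_k=\sqrt{u_k^2+4g_k}.$$

Put

$$V=\frac2{\sqrt{1-\theta}},\qquad G=\frac{\Gamma^2}{1-\theta},\qquad a=\min\Big\{1,\frac2{p+2}\Big\}.$$

Let $k_0\ge0$ be the last index with $\beta_k\ge10V\sqrt n$, and let $k_1$ be the first with $\beta_k\le n^{-1/2}$. The bounds on $\mu$ show that $k_0$ exists. They also give $k_1\le n_0$, since $\frac14\log\frac32>\frac1{12}$. Moreover, $k_1-k_0=\mathcal O(\log n)$. Define

$$H=\sum_{k_0<k\le k_1}g_k.$$

**Lemma 3.2:** *There is a constant $C_1>0$ with the following property. If $1\le\lambda\le V$, $g\le Ge$ and the step satisfies (2.3), then*

$$(\sigma^+-\sigma)^2\le C_1(H-H^+)+\mathcal O\big((\alpha+\alpha^a)\log n+1/n\big).\tag{3.3}$$

**Proof:** Write $D$ for the increment in the step. By (2.4) when $g_i\ge1$, and by (2.3) when $g_i<1$, every step of bounded growth satisfies

$$g_i^+\le\max\{g_i,\Gamma^2\}.\tag{3.4}$$

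So $g\le Ge$ and $0<\sigma\le V\sqrt n$ at both ends of the step.

*The indices $k\le k_0$.* At both ends we claim

$$\big|w_k-\tfrac25\beta_k-(-1)^k\sigma\big|\le\sum_{i=1}^k\frac{10G}{\beta_i}=\mathcal O(n^{-1/2}).$$

This holds for $k=0$. If it holds for $k-1$, then $\sigma\le\beta_k/10$ gives $u_k\le-\beta_k/5$. Hence $0\le w_k+u_k\le2g_k/|u_k|\le10G/\beta_k$, which proves it for $k$. In particular,

$$w_{k_0}\le\tfrac43\beta_{k_0},\qquad |D\sigma|\le|Dw_{k_0}|+\mathcal O(n^{-1/2}).\tag{3.5}$$

*The second-order terms.* For $k_0<k\le k_1$, put $X=\xi_k^+/\xi_k$ and $Z=\zeta_k^+/\zeta_k$. Then $X,Z\in(0,\Gamma]$ and

$$g_k(X+Z-2)=\alpha f(g_k),\qquad D\xi_kD\zeta_k=g_k(X-1)(Z-1).$$

We have $\alpha|f(g_k)|=\mathcal O(\alpha+\alpha^a)$. Indeed, $f(g_k)$ is bounded unless $p>0$ and $g_k<\frac14$. In that case $\alpha f(g_k)=\mathcal O(\min\{g_k,\alpha g_k^{-p/2}\})=\mathcal O(\alpha^a)$.

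If $D\xi_kD\zeta_k>0$, then $X-1$ and $Z-1$ have the same sign, so $D\xi_kD\zeta_k\le\Gamma\alpha|f(g_k)|$. Since $Dg_k=\alpha f(g_k)+D\xi_kD\zeta_k$, we get

$$\Lambda:=\sum_{k_0<k\le k_1}|D\xi_kD\zeta_k|\le H-H^++\mathcal O\big((\alpha+\alpha^a)\log n\big).\tag{3.6}$$

The identity $4D\xi_kD\zeta_k=(Dw_k)^2-(Dw_{k-1})^2$ gives

$$(Dw_{k_0})^2\le(Dw_k)^2+4\Lambda\qquad(k_0\le k\le k_1).\tag{3.7}$$

*The choice of $k$ in (3.7).* If $w_{k_1}\le\frac43\beta_{k_1}$, then $|Dw_{k_1}|\le\Gamma w_{k_1}=\mathcal O(n^{-1/2})$.

Otherwise, take the first $k>k_0$ with $w_k>\frac43\beta_k$. Then $0<w_{k-1}\le2\beta_k$, so $|u_k|\le\beta_k<\frac34w_k$. Thus $\xi_k/\zeta_k\in[\frac17,7]$, and

$$(Dw_{k-1})^2=(Du_k)^2\le14g_k\big((X-1)^2+(Z-1)^2\big)\le28\Gamma\alpha|f(g_k)|+28\Lambda.$$

In both cases, (3.5)–(3.7) imply (3.3). ∎

**Theorem 3.1:** *Fix a KF of order $p>-1$, $\theta\in(0,1)$ and $\Gamma\ge2$. Let $n$ be a large multiple of $4$, $1\le\tau\le\sqrt n$ and $\exp(-n/6)\le\varepsilon\le1$. On Example 3.1, started at its $1$-center, every choice of steps satisfying (2.3) needs*

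$$\Omega\Big(\Big(\frac n{\log n}\Big)^{\gamma}\log\frac n\varepsilon\Big)\ \text{iterations},\qquad\gamma=\min\Big\{1,\frac{p+2}{2(p+1)}\Big\}.$$

**Proof:** We may assume that the algorithm terminates. Before each update, $\frac n2\varphi(\lambda)\le\tau$, so $\lambda=1+o(1)$. We show by induction that also $g\le\Gamma^2e$ at these moments. This is true initially.

After the update, $g\le Ge$ and $\lambda=(1-\theta)^{-1/2}+o(1)$. By (3.4), $g\le Ge$ persists through the inner loop. While $\lambda\ge1+n^{-1/5}$, we have $\Phi=\Omega(n^{3/5})>\tau$, so the loop continues and $\lambda$ decreases.

For these steps, (3.2), (3.3) and $H=\mathcal O(\log n)$ give $n^{3/5}\alpha^2=\mathcal O((1+\alpha)\log n)$. Hence $\alpha=o(1)$. Since $\lambda^+-1\ge(1-\mathcal O(\alpha))(\lambda-1)$, their sizes add up to $\Omega(\log n)$.

By (2.4), a coordinate $v_i\in[\Gamma,\sqrt G]$ decreases by $\Omega(\alpha)$ in each step. So every $g_i$ falls to $\Gamma^2$ or below, and stays there by (3.4). This completes the induction.

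Let $N$ be the number of steps from the update until $\lambda$ first falls below $\frac12(1+(1-\theta)^{-1/2})$. For these steps, (3.2) gives $\sum\alpha=\mathcal O(1)$ and $\sum|\sigma^+-\sigma|=\Omega(\sqrt n)$. Sum (3.3), using the Cauchy–Schwarz inequality on the left and the concavity of $\alpha^a$ on the right:

$$\frac nN=\mathcal O\Big(N^{1-a}\log n+\frac Nn\Big).$$

Either $N\ge n$ or $N^{2-a}=\Omega(n/\log n)$. Since $1/(2-a)=\gamma$, each outer iteration takes $\Omega((n/\log n)^\gamma)$ steps. ∎

## 4. A step size that attains the lower bound

Now let $\varphi$ have order $p\in(-1,0]$, and put $q=p+1$ and $G=2/(1-\theta)$. Then $|f(t)|=\mathcal O(|t-1|)$ on $(0,G]$, and $f(t)=\Theta(t^{(1-q)/2})$ on $(0,\frac34]$. Define

$$W=\|g-e\|^2,\qquad R=\max\{\|\Delta x/x\|_\infty,\|\Delta z/z\|_\infty\},$$

$$\nu=n^{-1/16},\qquad\eta=\frac{\nu^{-(1+q)/2}}{\sqrt n},\qquad K=\kappa\log n.$$

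The constant $\kappa\in(0,1]$ is fixed after Lemma 4.2. We take the step

$$\alpha=\min\Big\{\frac K{\sqrt{nW}},\ \frac\eta R\Big\}.\tag{4.1}$$

Since $\alpha R\le\eta<1$, it preserves positivity and satisfies (2.3) with $\Gamma=2$. Call the step *long* if the first term attains the minimum, and *short* otherwise.

To show that short steps are rare, we compare the iterates with a curve on which only the small products are treated nonlinearly.

**Lemma 4.1:** *Let $(x^0,z^0)\in\mathcal F$ be positive, $g^0=x^0z^0$, $S=\{i:g_i^0<\frac14\}$ and $k=|S|$. Let $h\in\mathbb R^{S^c}$ and $T\|h\|\le\frac18$. There is a smooth positive curve $(\bar x,\bar z)=(x^0X(t),z^0Z(t))$ in $\mathcal F$, $0\le t\le T$, with $X(0)=Z(0)=e$ and*

$$X_iZ_i=1\quad(i\in S),\qquad g_j^0(X_j+Z_j-2)=th_j\quad(j\notin S).\tag{4.2}$$

*It satisfies $\|X'_{S^c}\|\le4\|h\|$, $\|Z'_{S^c}\|\le4\|h\|$ and*

$$\int_0^T\Big|\frac{X_i'}{X_i}\Big|\,dt\le2^{k+1}\log\Big(2+\frac1{g_i^0}\Big)\qquad(i\in S).\tag{4.3}$$

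**Proof:** Differentiating (4.2) gives the system of Lemma 2.2(i), with coefficients $(\bar x_i,\bar z_i)$ on $S$ and $(x_j^0,z_j^0)$ on $S^c$. This defines a smooth differential equation on the positive part of $\mathcal F$. The same lemma gives the derivative bounds, so $X_j,Z_j\in[\frac12,\frac32]$ for $j\notin S$.

From $(\bar x-x^0)^T(\bar z-z^0)\ge0$ we obtain

$$\sum_{i\in S}g_i^0(X_i+X_i^{-1}-2)\le\sum_{j\notin S}g_j^0(X_j-1)(Z_j-1)\le\sum_{j\notin S}\frac{t^2h_j^2}{4g_j^0}\le1.$$

Thus $|\log X_i|\le\log(2+1/g_i^0)$ on $S$. The solution stays in a compact set of positive points, so it exists on $[0,T]$.

Fix $i\in S$ and $r>0$, and add the equation $X_i=r$ to (4.2). This is a system of $n+1$ equations on the $(n+1)$-dimensional affine space $\mathcal F\times\mathbb R$. Of these, $k$ have degree at most two and the others are linear.

At a point of the curve, Lemma 2.2(i) shows that the kernel of the differential of (4.2) is spanned by $(\bar x',\bar z',1)$. So every time $t$ with $X_i(t)=r$ and $X_i'(t)\ne0$ gives a nonsingular solution of the system.

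By Bézout's theorem, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees [5, Section 11.5]. Hence there are at most $2^k$ such times. Changing variables to $\log X_i$ on each interval where $X_i'\ne0$ gives (4.3). ∎

Consider an outer iteration that is entered with

$$\tfrac12e\le g\le2e,\qquad\Phi\le\tau.\tag{4.4}$$

Then $W=\mathcal O(\sqrt n)$ before the update. After it, $\frac12e\le g\le Ge$, and both $W$ and $\Phi$ are $\Theta(n)$. Rescale so that $\mu=1$.

Call an iterate *regular* if $\frac12\nu^2e\le g\le Ge$ and at most $\log n$ coordinates of $g$ are below $\frac14$. A *run* is a finite initial sequence of the inner steps, each of which starts at a regular iterate with $\Phi>\sqrt n$.

**Lemma 4.2:** *In a run, with constants independent of $\kappa$:*

*(i) each step has $\Phi=\Theta(W)$, $\|s\|_1=\mathcal O(\alpha^2W)$ and $W^+=(1-\Theta(\alpha))W$;*

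*(ii) $\sum\alpha\sqrt W=\mathcal O(\sqrt n)$;*

*(iii) every iterate, including the last, has $g\le Ge$ and at most $C_2K$ coordinates below $\frac14$, for a constant $C_2$.*

**Proof:** For $g_i\in[\frac14,G]$, each of $\varphi(v_i)$, $\varphi'(v_i)^2$ and $(1-g_i)f(g_i)$ is $\Theta((g_i-1)^2)$. The other coordinates contribute $\mathcal O(\nu^{-2}\log n)=o(\sqrt n)$ to each of the corresponding sums. Since $\Phi>\sqrt n$, the quantities $\Phi$, $\|\varphi'(v)\|^2$ and $(e-g)^Tf(g)$ are all $\Theta(W)$.

We have $\alpha=\mathcal O(K/\sqrt n)$ and $\alpha^2W\le1$. So (2.4) gives the bound on $s$ and

$$W^+=W-2\alpha(e-g)^Tf(g)+\mathcal O(\alpha^2W).$$

This proves (i). Then $\sqrt W-\sqrt{W^+}=\Theta(\alpha\sqrt W)$, and summation proves (ii).

For (iii), (2.4) shows that a coordinate $v_i\ge1$ does not increase, while a coordinate $v_i<1$ increases by at most $\mathcal O(\alpha/\nu)=o(1)$. So $g^+\le Ge$.

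The sum $\sum_i\max\{\frac12-g_i,0\}$ is initially zero, and adding $\alpha f(g)$ to $g$ does not increase it. It is therefore at most

$$\sum\|s\|_1=\mathcal O\Big(\frac K{\sqrt n}\sum\alpha\sqrt W\Big)=\mathcal O(K).$$

Each coordinate below $\frac14$ contributes at least $\frac14$ to it. ∎

Fix $\kappa$ so small that $2^{C_2K}\le\nu^{-q/4}$. In particular, $C_2K\le\log n$.

Put $\varrho=\sqrt\nu/\log n$ and split a run into consecutive *blocks*. A block that starts with $W=W_0$ is complete as soon as its step sizes add up to at least $T_0=\varrho/\sqrt{W_0}$. The last block may be incomplete.

Note that $T_0=\mathcal O(\varrho n^{-1/4})$. By Lemma 4.2(i), each step of the block starts with $W\in[W_0/2,W_0]$. Hence it has $\alpha\le T_0$, and the block has total size at most $2T_0$. By Lemma 4.2(ii), there are $\mathcal O(\sqrt n/\varrho)$ blocks.

**Lemma 4.3:** *Within a block, each $g_i$ changes by $\mathcal O(n^{-1/4})$, and*

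$$\sum\alpha R=\mathcal O(\nu^{-q/4}\log^2n).\tag{4.5}$$

**Proof:** Let $(x^0,z^0)$ be the first iterate of the block. Apply Lemma 4.1 with $h=f(g^0)_{S^c}$ and $T=2T_0$. This is allowed because $T\|h\|=\mathcal O(\varrho)$.

Since $\alpha W=\mathcal O(K)$, the block has $\sum\|s\|_1=\mathcal O(KT_0)=\mathcal O(n^{-1/4})$. By (2.4), all its iterates satisfy

$$\|g-g^0\|_\infty=\mathcal O(n^{-1/4}),\qquad\|g-g^0\|=\mathcal O(\varrho).$$

This proves the first assertion. As $f$ is Lipschitz on $[\frac18,G]$, we also have $\|f(g)_{S^c}-h\|=\mathcal O(\varrho)$.

*Comparison of points.* Take a step of size $\alpha$ from $(x,z)$, preceded in the block by steps of total size $t_0$. Let $t\in[t_0,t_0+\alpha]$, and evaluate the curve at $t$. The estimates above and $\alpha\|h\|=\mathcal O(K/\sqrt n)$ give

$$\|(g-g^0)_{S^c}-th\|=\mathcal O(n^{-1/4}).$$

On the curve, $\bar x_i\bar z_i=g_i^0$ for $i\in S$, and

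$$\bar x_j\bar z_j=g_j^0+th_j+g_j^0(X_j-1)(Z_j-1)\qquad(j\notin S).$$

Both $\|(X-e)_{S^c}\|$ and $\|(Z-e)_{S^c}\|$ are $\mathcal O(\varrho)$. Therefore

$$\|v-\sqrt{\bar x\bar z}\|=\mathcal O\big(\varrho^2+\nu^{-1}n^{-1/4}\sqrt{\log n}\big)=o(\nu).$$

Lemma 2.3 now gives

$$\|v(\bar x/x-e)\|+\|v(\bar z/z-e)\|=o(\nu).\tag{4.6}$$

In particular, all coordinates of $\bar x/x$ and $\bar z/z$ are $1+o(1)$. For $j\notin S$, the ratios $x_j/x_j^0$ and $z_j/z_j^0$ are $1+\mathcal O(\varrho)$.

*Comparison of directions.* Put $r=(z\bar x'+x\bar z'-f(g))/v$ and $\omega(t)=\sum_{i\in S}|X_i'/X_i|$. By (4.2),

$$r_i=v_i\Big(\frac{\bar x_i}{x_i}-\frac{\bar z_i}{z_i}\Big)\frac{X_i'}{X_i}-\frac{f(g_i)}{v_i}\qquad(i\in S),$$

$$v_jr_j=g_j^0\Big(\frac{z_j}{z_j^0}-1\Big)X_j'+g_j^0\Big(\frac{x_j}{x_j^0}-1\Big)Z_j'+h_j-f(g_j)\qquad(j\notin S).$$

Using (4.6) and $\sqrt{\log n}/\nu=o(\varrho\sqrt{W_0})$, we get $\|r\|=\mathcal O(\nu\omega+\varrho\sqrt{W_0})$.

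Apply Lemma 2.2(i) to $(\bar x'-\Delta x,\bar z'-\Delta z)\in\mathcal L$. It shows that $\Delta x/x$ and $\Delta z/z$ differ from $\bar x'/x$ and $\bar z'/z$ by $\mathcal O(\|r\|/\nu)$. The coordinates of the last two vectors are $\mathcal O(\omega+\sqrt{W_0})$. Since $\varrho\ge\nu$, we conclude that

$$R=\mathcal O\big(\omega(t)+\varrho\sqrt{W_0}/\nu\big)\qquad\text{for every }t\in[t_0,t_0+\alpha].$$

Integrate over this interval and sum over the block. By (4.3),

$$\sum\alpha R=\mathcal O\big(k2^k\log n+\varrho^2/\nu\big).$$

As $k\le C_2K$, this proves (4.5). ∎

**Lemma 4.4:** *The last iterate of a run is regular.*

**Proof:** By Lemma 4.2(iii), only the lower bound on $g$ remains. Within a block, $g_i$ changes by $o(\nu^2)$. So it suffices to show that $g_i\ge\nu^2$ at the start of every block. This holds for the first block.

Suppose that it holds at the start of a complete block. If $g_i\ge2\nu^2$ there, then $g_i\ge\nu^2$ at the end. Otherwise $g_i\in[\frac12\nu^2,3\nu^2]$ throughout the block, and each step satisfies

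$$g_i^+-g_i\ge\alpha f(g_i)-g_i(\alpha R)^2\ge\Omega(\alpha\nu^{1-q})-3\nu^2\eta\,\alpha R.$$

The block has total size $\Omega(\varrho/\sqrt n)$. By (4.5), the change of $g_i$ over the block is at least

$$\frac{\nu^{3/2-q}}{\sqrt n\,\log n}\Big(\Omega(1)-\mathcal O(\nu^{q/4}\log^3n)\Big)>0.\qquad∎$$

**Theorem 4.1:** *Fix a KF of order $p\in(-1,0]$ and $\theta\in(0,1)$. Let $n$ be large, $1\le\tau\le\sqrt n$ and $0<\varepsilon\le1$. On every problem satisfying $(H_1)$ and $(H_2)$, from any starting point satisfying (4.4), the algorithm with the step (4.1) stops after*

$$\mathcal O\Big(\frac n{\log n}\log\frac n\varepsilon\Big)\ \text{iterations}.$$

**Proof:** We show that an outer iteration entered with (4.4) takes $\mathcal O(n/\log n)$ steps and ends with (4.4).

By Lemma 4.4 and induction, the steps form a run for as long as $\Phi>\sqrt n$. A long step contributes $K/\sqrt n$ to the sum in Lemma 4.2(ii), so there are $\mathcal O(n/K)$ long steps. A short step contributes $\eta$ to the sum (4.5) of its block. The number of short steps is therefore

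$$\mathcal O\Big(\frac{\sqrt n}\varrho\cdot\frac{\nu^{-q/4}\log^2n}\eta\Big)=\mathcal O\big(n\,\nu^{q/4}\log^3n\big)=o\Big(\frac n{\log n}\Big).$$

So after $\mathcal O(n/\log n)$ steps we reach a regular iterate with $\Phi\le\sqrt n$, and hence with $W=\mathcal O(\sqrt n)$.

We next show that all products have recovered by then. By Lemma 4.2(i), the steps taken with $W\le n^{3/4}$ have total size $\Omega(\log n)$. For these steps,

$$\|s\|_1=\mathcal O(\alpha Kn^{-1/8})=o(\alpha\nu).$$

Now $f(t)=\Omega(\sqrt t)$ on $(0,\frac34]$ and $-f(t)=\Omega(1)$ on $[\frac32,G]$. Thus a coordinate $g_i$ outside $I=[\frac34,\frac32]$ moves toward $I$, and $v_i$ changes by $\Omega(\alpha)$. No $g_i$ changes by more than $\mathcal O(\alpha)=o(\nu^2)$ in one step. After steps of total size $\mathcal O(1)$, every $g_i$ has therefore entered $I$, and it then stays within $o(1)$ of $I$.

If $\tau<\sqrt n$, further steps may follow. While $g\in[\frac12,2]^n$ and $\Phi>1$, the proofs of Lemma 4.2(i) and (ii) apply with no exceptional coordinates. So $W$ keeps decreasing, and the preceding paragraph keeps $g$ within $o(1)$ of $I^n$. Here $R=\mathcal O(\sqrt W)$ by Lemma 2.2(i), and $K/\sqrt n=o(\eta)$. All these steps are therefore long, and there are $\mathcal O(n/K)$ of them. The outer iteration ends with (4.4). ∎

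**Corollary 4.1:** *Take the logarithmic KF, or the KF (2.1) with fixed $-1<p<0$. Fix $\theta\in(0,1)$ and $\Gamma\ge2$. Let $n$ be a large multiple of $4$, $1\le\tau\le\sqrt n$ and $\exp(-n/6)\le\varepsilon\le1$, and start at the $1$-center. Among the rules satisfying (2.3), the smallest worst-case number of iterations is*

$$\Theta\Big(\frac n{\log n}\log\frac n\varepsilon\Big).$$

**Proof:** Combine Lemma 2.1 with Theorems 3.1 and 4.1. ∎

### 4.1 *Comments*

- For fixed $p\ge2$, steps of bounded growth can improve (1.1) by at most a factor of order $(\log n)^{\frac{p+2}{2(p+1)}}$.
- For $-1<p<0$, the exponent in (1.1) would exceed $1$, whereas the true exponent for the best such steps is $1$. With $\tau=\sqrt n$ and $\varepsilon=10^{-8}$, as in [13], the worst-case count is $\Theta(n)$.
- The lower bound uses (2.3). Exact line search and the practical step of [13] need not satisfy this condition, and we claim no lower bound for rules that violate it.
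- The results are asymptotic. The proof of Theorem 4.1 needs very large $n$, and we make no claim about the practical speed of (4.1).
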